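\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\hx}{\hat{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\prox}{prox}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Local Bayesian credible regions by convex optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The credible regions that accompany maximum-a-posteriori (MAP) estimation have a threshold proportional to the number $n$ of pixels. What they say about a fixed feature therefore fades as the image grows. This paper overcomes that limitation for two broad classes of convex models, without sampling and without smoothness assumptions. For restoration problems with sparsity or total-variation priors, we prove that the excess energy in a spatial window is bounded by the size of the window instead of $n$. This gives convex local credible regions from a single MAP computation. In sparse deconvolution the admissible window depends only on the logarithm of the transfer function, and not on the data, the noise level or the strength of the prior. For every log-concave and totally positive posterior, we prove that $O(\log^2 n)$ convex programs produce a simultaneous credible band for all pixels, and we derive an exact extremal inequality for such bands. For convex pairwise-difference models the width of the band is governed by the correlation area of each pixel. Some structure is necessary: for general convex models, exponentially many deterministic convex programs cannot certify an interval shorter than order $\sqrt n$ for one pixel.
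\end{abstract}

\section{Introduction}

Deblurring, inpainting, super-resolution and tomography all ask for an image that the measurements determine only in part. The Bayesian framework supplies the missing information through a prior, and describes the remaining ambiguity by a posterior distribution \cite{kaipio}. When this distribution is log-concave, its mode can be computed by convex optimisation at very large scale, and MAP estimation is then the usual way to form an image.

Pereyra \cite{pereyra} showed that the same computation also gives a credible region: the negative log-posterior rarely exceeds its minimum by much more than $n$. This result underlies a family of optimisation-based tests and error bars \cite{cai,repetti,liaudat}. The questions put to these methods, however, are nearly always local. One asks whether a source is present, or how bright a lesion is. The region of \cite{pereyra} allows the fluctuations of the whole image to be spent on that one feature, so enlarging the field of view weakens every conclusion. The concluding section of \cite{pereyra} identifies this difficulty and asks for tractable convex substitutes for marginal posteriors.

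This paper constructs such substitutes, with guaranteed posterior probability. Theorem \ref{thm:window} replaces $n$ by the size of a window around the feature of interest. It covers deconvolution with a zero-free transfer function, and any spatially local forward operator when the intensities are bounded. Theorem \ref{thm:band} gives error bars for all pixels at once, and assumes only log-concavity and total positivity.

Section \ref{sec:uq} sets out the problem. Section \ref{sec:method} contains the two constructions, their error analysis and their relation to earlier work. Section \ref{sec:examples} applies them to sparse deconvolution and tomography, and Section \ref{sec:conclusion} discusses what remains open.

\section{Bayesian uncertainty quantification for local features}\label{sec:uq}

The observation $y$ is fixed throughout. The random vector $X\in\R^n$ has the posterior density
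\[
p(x|y)=\exp\{-g(x)\}/Z,\qquad 0<Z<\infty,
\]
where $g:\R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. Such a function grows at least linearly at infinity, so it has a minimiser $\hx$, the MAP estimate. The main result of \cite{pereyra} is that, for $4e^{-n/3}<\alpha<1$, the set
\begin{equation}\label{eq:global}
\bigl\{x: g(x)-g(\hx)\le n+\sqrt{16n\log(3/\alpha)}\bigr\}
\end{equation}
has posterior probability at least $1-\alpha$.

Any convex set with this property turns inference into convex optimisation. A hypothesis that does not meet the set has probability at most $\alpha$, and the range of a linear functional over the set is a marginal credible interval. With \eqref{eq:global} these answers can be very weak. For a standard Gaussian posterior the interval for one pixel is about $\pm\sqrt{2n}$.

One cannot simply substitute the dimension of the feature for $n$. For example, let $g(x)=x_n$ on the cone $0\le x_1\le\dots\le x_n$. Minimising over the other pixels leaves the function $x_n$, which suggests values of order one, yet $X_n$ has a Gamma distribution with mean $n$. A local result must control this effect of the remaining pixels.

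Our tool is a change of variables that moves the image only partially.

\begin{lemma}\label{lem:change}
Let $T(x)=(T_1(x_1),\dots,T_n(x_n))$ with each $T_i$ nondecreasing and Lipschitz, and put $J(x)=\prod_iT_i'(x_i)$. If $B,B'$ are Borel sets with $T(B)\subseteq B'$, then
\[
\E\bigl[\one_B(X)\,J(X)\,e^{g(X)-g(T(X))}\bigr]\le \P[X\in B'].
\]
\end{lemma}

\begin{proof}
The left side is $Z^{-1}\int_Be^{-g(T(x))}J(x)\,dx$, and $T$ maps the measure $J\,dx$ to Lebesgue measure restricted to the range of $T$.
\end{proof}

\section{Approximating local credible regions by convex optimisation}\label{sec:method}

\subsection{Proposed approximation: windowed regions}

Index the pixels by the periodic grid $(\Z/N\Z)^d$, so that $n=N^d$. We write $|k|$ for the $\ell_1$ norm of a displacement, $|i-j|$ for the corresponding periodic distance, and $\|\cdot\|$ for Euclidean and operator norms. Consider
\begin{equation}\label{eq:model}
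g(x)=\frac{\|y-Ax\|^2}{2\sigma^2}+\sum_j\phi_j(x_j)+\lambda\sum_j\|\nabla_jx\|,\qquad\lambda\ge0 .
\end{equation}
Here $A$ is an $n\times n$ matrix, with zero rows for missing observations, and $\nabla_jx\in\R^d$ is the forward-difference gradient. The $\phi_j:\R\to[0,\infty]$ are arbitrary lower semicontinuous convex functions, such as $\ell_1$ penalties or positivity constraints.

Put $\hat r=y-A\hx$. By optimality of $\hx$ there are $\hat s_j\in\partial\phi_j(\hx_j)$ and $\hat p_j\in\R^d$ with
\begin{equation}\label{eq:kkt}
A^\top\hat r/\sigma^2=\hat s+\nabla^\top\hat p,\qquad \|\hat p_j\|\le\lambda,\qquad\langle\hat p_j,\nabla_j\hx\rangle=\lambda\|\nabla_j\hx\| .
\end{equation}
These are the dual variables of the MAP problem. Define the \emph{excess energy at pixel $j$} by
\begin{align*}
G_j(x)&=(A(x-\hx))_j^2/2\sigma^2+P_j(x),\\
P_j(x)&=\bigl[\phi_j(x_j)-\phi_j(\hx_j)-\hat s_j(x_j-\hx_j)\bigr]+\bigl[\lambda\|\nabla_jx\|-\langle\hat p_j,\nabla_jx\rangle\bigr].
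\end{align*}
Both brackets are convex, nonnegative and zero at $\hx$. By \eqref{eq:kkt}, $\sum_jG_j(x)=g(x)-g(\hx)$.

A \emph{window of scale $R\ge1$} is a function
\[
W(\xi)=\sum_{z\in\Z^d}\mu_z\prod_{l=1}^d\sech\frac{\xi_l-z_l}{R},\qquad\xi\in\R^d,
\]
where $\mu\ge0$ is $N$-periodic and scaled so that the values $W_j$ on the grid have maximum one. Its \emph{mass} is $m=\sum_jW_j$. If $\mu$ charges a single pixel, then $m\le(1+\pi R)^d$ for every $n$. We also write $W$ for the diagonal matrix with entries $W_j$, and set
\[
G_W(x)=\sum_jW_jG_j(x),\qquad
\hat g_W=\sum_jW_j\Bigl\{\frac{\hat r_j^2}{2\sigma^2}+\phi_j(\hx_j)+\lambda\|\nabla_j\hx\|\Bigr\}.
\]

We call $A$ a \emph{zero-free blur} if $(Ax)_j=\sum_{k\in\Z^d}a_kx_{j-k}$, where $\sum_ka_k=1$ and
\[
\sum_ka_ke^{ik\cdot\omega}=\exp\Bigl\{\sum_kc_ke^{ik\cdot\omega}\Bigr\}
\]
for a real summable sequence $c$. For any sequence put $\|c\|_R=\sum_k|c_k|\,|k|\,e^{2|k|/R}$. If $a$ is symmetric, decays exponentially and has a positive transfer function, then the logarithm of that function is analytic. In that case $\|a\|_R$ and $\|c\|_R$ stay bounded as $R\to\infty$, and the conditions below hold beyond a scale that does not depend on $n$.

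\begin{theorem}\label{thm:window}
Let $g$ have the form \eqref{eq:model}, let $W$ be a window of scale $R$ and mass $m$, and for $\alpha\in(0,1)$ put
\[
\gamma_\alpha=m+2\sqrt{m\log(1/\alpha)}+4\log(1/\alpha).
\]
The convex set $\{x:G_W(x)\le\tilde\gamma_\alpha\}$ has posterior probability at least $1-\alpha$ in each of the following cases.
\begin{enumerate}
\item[(a)] $A$ is a zero-free blur, $R\ge5\|c\|_R$, $\lambda=0$, and $\tilde\gamma_\alpha=\gamma_\alpha$.
\item[(b)] $A$ is a zero-free blur, $R\ge5\|c\|_R$, $\varepsilon:=16d(\|a\|_R+\lambda\sigma)/R<1$, and
\[
\tilde\gamma_\alpha=\frac{\gamma_\alpha+\varepsilon(m+\hat g_W)}{1-\varepsilon}.
\]
\item[(c)] $A$ is arbitrary, each $\phi_j$ is infinite outside an interval of length $M$, and
\[
\tilde\gamma_\alpha=\gamma_\alpha+m\Bigl(\frac{\rho^2M^2}{2\sigma^2R^2}+\frac{4d\lambda M}{R}\Bigr),\qquad
\rho=\max_j\sum_i|A_{ji}|\,|i-j|\,e^{|i-j|/R}.
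\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} We contract towards $\hx$ at a rate proportional to the window. The main point is that this contraction almost commutes with a zero-free blur, however badly conditioned the blur is.

\begin{lemma}\label{lem:comm}
Every window satisfies $W(\xi+\zeta)\le e^{|\zeta|/R}W(\xi)$. If $A$ is a zero-free blur and $R\ge5\|c\|_R$, then
\[
AWA^{-1}=W^{1/2}(I+B)W^{1/2}\quad\text{with}\quad\|B\|\le1/4 .
\]
\end{lemma}

\begin{proof}
The $q$th derivative of $\sech$ is $Q_q(\tanh)\sech$, where $Q_0=1$ and $Q_{q+1}(t)=(1-t^2)Q_q'(t)-tQ_q(t)$. The polynomial $Q_q$ has degree at most $q$, so Bernstein's inequality gives $\sqrt{1-t^2}\,|Q_q'(t)|\le q\max_{[-1,1]}|Q_q|$. By induction $|Q_q|\le q!$ on $[-1,1]$. Hence every partial derivative of $W$ of order $q$ is bounded in modulus by $q!R^{-q}W$. The case $q=1$ gives the first claim.

Let $\Delta_kW=W(\cdot-k)-W$. Writing an iterated difference as an integral of derivatives, we obtain
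\[
|\Delta_{k_1}\cdots\Delta_{k_q}W|\le q!\,W\prod_{l=1}^q\frac{|k_l|e^{|k_l|/R}}{R}.
\]
Let $(S_kx)_j=x_{j-k}$, so that $A=e^C$ with $C=\sum_kc_kS_k$. Then $AWA^{-1}=\sum_{q\ge0}\mathrm{ad}_C^q(W)/q!$, where $\mathrm{ad}_C(V)=CV-VC$, and
\[
\mathrm{ad}_C^q(W)=\sum_{k_1,\dots,k_q}c_{k_1}\cdots c_{k_q}\,\mathrm{diag}(\Delta_{k_1}\cdots\Delta_{k_q}W)\,S_{k_1+\dots+k_q}.
\]
For diagonal $V$ we have $\|W^{-1/2}VS_kW^{-1/2}\|\le e^{|k|/2R}\max_j|V_j|/W_j$. Therefore $\|B\|\le\sum_{q\ge1}(\|c\|_R/R)^q\le1/4$.
\end{proof}

Fix $x$ with $g(x)<\infty$ and $\theta\in(0,1/4]$. Put
\[
U=x-\hx,\qquad v=AU,\qquad\|v\|_W^2=\sum_jW_jv_j^2,\qquad T(x)=x-\theta WU .
\]
We bound $g(x)-g(T(x))=\sum_j\{G_j(x)-G_j(T(x))\}$ from below.

\emph{The prior terms.} The vector $k_j=\nabla_j(WU)-W_j\nabla_jU$ has components $(W_{j+e}-W_j)U_{j+e}$, where $e$ runs over the coordinate directions. Since $e^{1/R}-1\le2/R$,
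\begin{equation}\label{eq:Gamma}
\Gamma:=\lambda\sum_j\|k_j\|\le\frac{2d\lambda}{R}\sum_jW_j|U_j| .
\end{equation}
We have
\begin{align*}
T(x)_j&=(1-\theta W_j)x_j+\theta W_j\hx_j,\\
\nabla_jT(x)&=(1-\theta W_j)\nabla_jx+\theta W_j\nabla_j\hx-\theta k_j .
\end{align*}
The second bracket in $P_j$ is a $2\lambda$-Lipschitz function of $\nabla_jx$. Convexity thus gives
\begin{equation}\label{eq:prior}
\sum_j\{P_j(x)-P_j(T(x))\}\ge\theta\sum_jW_jP_j(x)-2\theta\Gamma .
\end{equation}

\emph{The likelihood term.} In cases (a) and (b), Lemma \ref{lem:comm} gives $AWU=W^{1/2}(I+B)W^{1/2}v$. Hence
\begin{equation}\label{eq:data1}
\|v\|^2-\|v-\theta AWU\|^2\ge\theta\Bigl(\frac32-\frac{25}{16}\theta\Bigr)\|v\|_W^2\ge\theta\|v\|_W^2 .
\end{equation}
In case (c), write $(AWU)_j=W_j(v_j+\zeta_j)$. Then
\[
|\zeta_j|\le M\sum_i|A_{ji}|\,|W_i/W_j-1|\le\rho M/R .
\]
The $j$th entry of $v-\theta AWU$ is a convex combination of $v_j$ and $-\zeta_j$, with weight $\theta W_j$ on the latter. Hence
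\begin{equation}\label{eq:data2}
\|v\|^2-\|v-\theta AWU\|^2\ge\theta\bigl(\|v\|_W^2-m\rho^2M^2/R^2\bigr).
\end{equation}

\emph{The error $\Gamma$.} It is zero in case (a), and at most $2d\lambda Mm/R$ in case (c). In case (b), write $U_j-v_j=\sum_ka_k(U_j-U_{j-k})$ and telescope each difference along a lattice path of length $|k|$. This gives
\begin{equation}\label{eq:poincare}
\sum_jW_j|U_j|\le\sum_jW_j|v_j|+\|a\|_R\sum_jW_j\|\nabla_jU\| .
\end{equation}
The first sum on the right is at most $\sigma(G_W(x)+m/2)$. For the second, let $\Pi(x)=\sum_jW_j\{\phi_j(x_j)+\lambda\|\nabla_jx\|\}$. Using $\phi_j\ge0$ and then \eqref{eq:kkt},
\begin{align*}
\lambda\sum_jW_j\|\nabla_jU\|&\le\Pi(x)+\Pi(\hx)\\
&=\sum_jW_jP_j(x)+2\Pi(\hx)+\sum_jW_j\bigl(\hat s_jU_j+\langle\hat p_j,\nabla_jU\rangle\bigr)\\
&\le\sum_jW_jP_j(x)+2\Pi(\hx)+\langle\hat r,AWU\rangle/\sigma^2+\Gamma\\
&\le2G_W(x)+2\hat g_W+\Gamma .
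\end{align*}
The last step uses $\langle\hat r,AWU\rangle\le\frac54\|\hat r\|_W\|v\|_W\le\|\hat r\|_W^2+\|v\|_W^2$. Substituting in \eqref{eq:poincare} and \eqref{eq:Gamma} yields
\[
\Gamma\le\frac\varepsilon8\bigl(2G_W(x)+2\hat g_W+2m+\Gamma\bigr),
\]
and so $2\Gamma\le\varepsilon(G_W(x)+\hat g_W+m)$.

\emph{The tail bound.} Combining these estimates with \eqref{eq:prior}, \eqref{eq:data1} and \eqref{eq:data2}, we get $g(x)-g(T(x))\ge\theta H(x)$. In the three cases $H$ is respectively
\[
G_W,\qquad(1-\varepsilon)G_W-\varepsilon(m+\hat g_W),\qquad G_W-(\tilde\gamma_\alpha-\gamma_\alpha).
\]
In each case the set in the theorem is $\{H\le\gamma_\alpha\}$. By Lemma \ref{lem:change},
\[
\E\,e^{\theta H(X)}\le\prod_j(1-\theta W_j)^{-1}\le e^{\theta m+\theta^2m}.
\]
Put $t=\log(1/\alpha)$. Markov's inequality gives $\P[H(X)>m+\theta m+t/\theta]\le\alpha$. For $\theta=\min\{1/4,\sqrt{t/m}\}$ this threshold is at most $\gamma_\alpha$. \qed

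\medskip
The coefficient of $m$ cannot be reduced. With $y=0$, $\lambda=0$, $\phi_j=|\cdot|$ and $\sigma\to\infty$, the variable $G_W(X)$ tends in law to a weighted sum of independent exponential variables with mean $m$ and variance at most $m$. Replacing $\alpha$ by $\alpha/n$ makes the result simultaneous over all translates of a window.

\subsection{Proposed approximation: pixelwise bands}

We now drop the grid, the Gaussian likelihood and the form \eqref{eq:model}. Inequalities between vectors, the minimum $\wedge$, the maximum $\vee$ and the positive part are taken coordinatewise. The posterior is \emph{totally positive} \cite{karlin,robeva} if
\begin{equation}\label{eq:sub}
g(x\wedge z)+g(x\vee z)\le g(x)+g(z)\qquad\text{for all }x,z .
\end{equation}
For smooth $g$ this says that the off-diagonal second derivatives are nonpositive. The class contains all models
\begin{equation}\label{eq:pair}
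g(x)=\sum_if_i(x_i)+\sum_{i,j}f_{ij}(x_i-x_j)
\end{equation}
with convex $f_i$ and $f_{ij}$. Examples are inpainting and photon counting with anisotropic total-variation or Huber priors, on any graph and with any box or order constraints.

Let $b_i=\sup\{x_i:g(x)<\infty\}$ and fix a step $h>0$. Starting from $u^0=\hx$, define
\begin{equation}\label{eq:scheme}
u^k=\argmin_{x\ge u^{k-1}}\Bigl\{g(x)-h\sum_{i\in I_k}\log(x_i-u_i^{k-1})\Bigr\},\qquad I_k=\{i:u_i^{k-1}<b_i\}.
\end{equation}
Each step is a MAP problem with an additional separable term. It is feasible because the domain of $g$ is closed under $\vee$. The minimiser exists by the growth of $g$. It is unique because the objective is strictly convex in the coordinates in $I_k$, and the other coordinates are forced.

\begin{theorem}\label{thm:band}
Suppose that $p(x|y)$ is log-concave and totally positive. For $t\ge1$ and $\eta\in(0,1]$ put
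\[
L=2t+\log n,\qquad D=\lceil(2L+1)/\eta\rceil,\qquad h=1/(D-L),\qquad K=\lceil Dt\rceil .
\]
Then
\[
\sum_{i=1}^n\P[X_i>u_i^K]\le4ne^{-t}\qquad\text{and}\qquad g(u^K)\le g(\hx)+(1+\eta)nt .
\]
\end{theorem}

The same construction for $x\mapsto g(-x)$ gives a lower envelope. With $t=\log(8n/\alpha)$, the two envelopes enclose the entire image with probability at least $1-\alpha$, after $O(\eta^{-1}\log^2(8n/\alpha))$ convex programs. Each envelope is a single image whose excess energy is about $t$ per pixel. In \eqref{eq:global}, by contrast, each pixel in turn is granted the energy $n$.

\medskip
\noindent\textit{Proof.} We first show that truncating the image releases energy at most equal, on average, to the number of pixels truncated.

\begin{lemma}\label{lem:trunc}
If $g(x\wedge u)\le g(x)$ for all $x$, then $\E[g(X)-g(X\wedge u)]\le\sum_i\P[X_i>u_i]$.
\end{lemma}

\begin{proof}
Take $T(x)=(1-\theta)x+\theta(x\wedge u)$ with $\theta\in(0,1)$. Then $g(x)-g(T(x))\ge\theta\{g(x)-g(x\wedge u)\}$ and $J(x)=(1-\theta)^{\#\{i:x_i>u_i\}}$. Lemma \ref{lem:change} and Jensen's inequality give
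\[
\theta\,\E[g(X)-g(X\wedge u)]+\log(1-\theta)\sum_i\P[X_i>u_i]\le0 .
\]
Divide by $\theta$ and let $\theta\downarrow0$.
\end{proof}

Put $d^k=u^k-u^{k-1}$, and let $w_i^k=h/d_i^k$ for $i\in I_k$ and $w_i^k=0$ otherwise. Comparing $u^k$ with $u^k+\theta(z-u^k)$ in \eqref{eq:scheme} and letting $\theta\downarrow0$ gives
\begin{equation}\label{eq:opt}
g(z)\ge g(u^k)+\langle w^k,z-u^k\rangle\qquad\text{for all }z\ge u^{k-1}.
\end{equation}
The choice $z=u^{k-1}$ shows that $g(u^k)\le g(\hx)+nhk$. The parameters satisfy
\begin{equation}\label{eq:param}
h(L+1)\le\eta,\qquad hK\le t\,\frac{D+1}{D-L}\le(1+\eta)t,
\end{equation}
which proves the second claim.

For the first claim, we show that a pixel releases about $h$ units of energy for each envelope that it crosses. Let $\ell_i=\ell_i(x)$ be the number of $k\in\{1,\dots,K\}$ with $x_i>u_i^k$. Define $Y_i=Y_i(x)\ge0$ by
\[
Y_i=\log\frac{x_i-\hx_i}{x_i-u_i^{\ell_i}}\quad\text{if }\ell_i\ge1,\qquad Y_i=0\quad\text{otherwise}.
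\]

\begin{lemma}\label{lem:chain}
If $g(x)<\infty$ and $1\le k\le K$, then
\[
g(x)-g(x\wedge u^k)\ge h\sum_i(\ell_i-k+1-Y_i)_+ .
\]
Moreover, $\P[Y_i(X)>s]\le Kne^{-s}$ for all $i$ and $s>0$.
\end{lemma}

\begin{proof}
Put $x^l=x\wedge u^l$ for $l\le K$, and $x^{K+1}=x$. Since $x^{l+1}\wedge u^l=x^l$, inequalities \eqref{eq:sub} and \eqref{eq:opt} give
\[
g(x^{l+1})-g(x^l)\ge g(x^{l+1}\vee u^l)-g(u^l)\ge\langle w^l,(x^{l+1}-u^l)_+\rangle .
\]
Sum over $l=k,\dots,K$. Every pixel makes a nonnegative contribution. Suppose that $\ell=\ell_i\ge k$. Then $u_i^\ell<x_i\le b_i$, so $i\in I_l$ for all $l\le\ell$, and the contribution of pixel $i$ is
\[
h\Bigl\{\sum_{l=k}^{\ell-1}\frac{d_i^{l+1}}{d_i^l}+\frac{x_i-u_i^\ell}{d_i^\ell}\Bigr\}
\ge h\Bigl\{\ell-k+1+\log\frac{x_i-u_i^\ell}{d_i^k}\Bigr\}.
\]
Here we applied $r\ge1+\log r$ to each ratio. Since $d_i^k\le x_i-\hx_i$, the first assertion follows.

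Now let $V=X_i-\hx_i$, $\beta=1-e^{-s}$ and $v\ge0$. The map $T(x)=\hx+\beta(x-\hx)$ does not increase $g$, so Lemma \ref{lem:change} gives $\P[V\le v]\ge\beta^n\P[V\le v/\beta]$. Thus
\[
\P[v<V\le v/\beta]\le1-\beta^n\le ne^{-s}.
\]
If $Y_i(X)>s$, this event occurs for one of the $K$ values $v=u_i^l-\hx_i$.
\end{proof}

Let $\nu_k=\sum_i\P[X_i>u_i^k]$ and $M_k=\nu_k+\dots+\nu_K$, so that $M_k=\E\sum_i(\ell_i-k+1)_+$. By Lemma \ref{lem:chain}, $\E\sum_i(Y_i-L)_+\le\delta:=Kn^2e^{-L}$. Also
\[
(\ell_i-k+1-Y_i)_+\ge(\ell_i-k+1)_+-L\one_{\{\ell_i\ge k\}}-(Y_i-L)_+ .
\]
Lemmas \ref{lem:trunc} and \ref{lem:chain} therefore give $h(M_k-L\nu_k-\delta)\le\nu_k$, that is,
\[
M_k-\delta\le D\nu_k\qquad(1\le k\le K).
\]
Consequently $M_1-\delta\le Dn$ and $M_{k+1}-\delta\le(1-1/D)(M_k-\delta)$. Since $\nu_k$ is nonincreasing,
\[
D\nu_K\le M_{K-D+1}\le\delta+Dn(1-1/D)^{K-D}\le\delta+Dne^{1-t}.
\]
Finally, $K/D\le t+1\le e^t$ gives $\delta/D\le ne^{-t}$. Hence $\nu_K\le(1+e)ne^{-t}\le4ne^{-t}$. \qed

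\subsection{Approximation error analysis}

Averaging the iterates removes the factors $4$ and $1+\eta$. The result is an exact inequality, for which independent exponential pixels are the worst case.

\begin{theorem}\label{thm:sharp}
Suppose that $p(x|y)$ is log-concave and totally positive. For every $t>0$ there is $u\in\R^n$ with
\[
g(u)\le g(\hx)+nt\qquad\text{and}\qquad\P[X\le u]\ge(1-e^{-t})^n .
\]
For every $n$ and $t$, the bound $(1-e^{-t})^n$ is the best possible.
\end{theorem}

\begin{proof}
Put $q=1-e^{-t}$. Let $\tau\ge0$ be an auxiliary random variable with $\P[\tau>s]=q/\{q+(1-q)e^s\}$ for $s\ge0$. Integration gives $\E(s-\tau)_+=\log\{q+(1-q)e^s\}$, and therefore
\begin{equation}\label{eq:logistic}
\E\,\tau=t,\qquad\P[\tau>s]\,e^{\E(s-\tau)_+}\ge q\quad\text{for all }s\in\R .
\end{equation}

Run \eqref{eq:scheme} with the parameters of Theorem \ref{thm:band} for a level $t'\ge1$ and $\eta=1/t'$. Let $\kappa=\min\{K,\lceil\tau/h\rceil\}$, and define $u=\E\,u^\kappa$ and $T(x)=\E[x\wedge u^\kappa]$. Then $T(x)\le u$, and convexity gives $g(u)\le g(\hx)+n(t+h)$.

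Let $B$ be the set of $x\le u^K$ with $g(x)<\infty$ and $\max_iY_i\le L$. For $x\in B$ and $0\le k\le K$,
\[
g(x)-g(x\wedge u^k)\ge h\sum_i(\ell_i-k-L)_+ .
\]
For $k\ge1$ this follows from Lemma \ref{lem:chain}. For $k=0$, use that lemma with $k=1$ together with $g(x\wedge\hx)\le g(x\wedge u^1)$, which follows from \eqref{eq:sub} and the minimality of $\hx$. By convexity and \eqref{eq:param},
\[
g(x)-g(T(x))\ge\sum_i\{\E(h\ell_i-\tau)_+-\eta\}.
\]
Since $\ell_i<K$ on $B$, we also have $T_i'(x_i)\ge\P[\kappa\ge\ell_i+1]=\P[\tau>h\ell_i]$ almost everywhere on $B$. Lemma \ref{lem:change} and \eqref{eq:logistic} give
\[
\P[X\le u]\ge(qe^{-\eta})^n\,\P[X\in B],\qquad\P[X\in B]\ge1-4ne^{-t'}-Kne^{-2t'}.
\]
Let $t'\to\infty$. Then $h$ and $\eta$ tend to zero, while $K$ grows polynomially in $t'$. The points $u$ stay in a compact sublevel set of $g$. Any limit point has the required properties, because $g$ is lower semicontinuous and the distribution function of $X$ is continuous.

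For optimality, take $g(x)=\sum_ix_i$ on $x\ge0$. If $g(u)\le nt$, then $\prod_i(1-e^{-u_i})\le q^n$ because $s\mapsto\log(1-e^{-s})$ is increasing and concave.
\end{proof}

We next compare the band with the true spread of each pixel. Models of the form \eqref{eq:pair} satisfy a stronger version of \eqref{eq:sub}, called translation submodularity \cite{murota}:
\begin{equation}\label{eq:ts}
g(x-e)+g(z+e)\le g(x)+g(z),\qquad e=(x-z-r\one)_+,\quad r\ge0 .
\end{equation}
Here $\one$ is the constant image. Indeed, $e_i$ lies between $0$ and $x_i-z_i$, and $e_i-e_j$ lies between $0$ and $(x_i-x_j)-(z_i-z_j)$, so \eqref{eq:ts} holds term by term by convexity. The property is preserved by adding a linear function and by the reflection $x\mapsto-x$. Let $p_s$ denote the tilted posterior, proportional to $p(x|y)e^{s\langle\one,x\rangle}$.

\begin{theorem}\label{thm:width}
Suppose that $g$ satisfies \eqref{eq:ts}.
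\begin{enumerate}
\item[(a)] If $s>0$ and $v$ minimises $g(x)-s\langle\one,x\rangle$, then for every $t>0$ and $k\ge0$,
\[
\P[X\le v+(t/s)\one]\ge(1-e^{-t})^n\qquad\text{and}\qquad u^k\le v+(kh/s)\one .
\]
\item[(b)] Let $t=\log(8n/\alpha)$ and fix a pixel $i$. Let $\chi_i>0$ be such that, whenever $|s|\le2\sqrt{t/\chi_i}$, the density $p_s$ is proper and $\sum_j\mathrm{Cov}_{p_s}(X_i,X_j)\le\chi_i$. Then at pixel $i$ the two-sided band of Theorem \ref{thm:band} is contained in
\[
\E X_i\pm5\sqrt{\chi_i\log(8n/\alpha)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:ts} and the minimality of $v$, for $g(x)<\infty$ and $r\ge0$,
\begin{equation}\label{eq:tilt}
g(x)-g(x\wedge(v+r\one))\ge s\sum_i(x_i-v_i-r)_+ .
\end{equation}
With $\tau$ as in \eqref{eq:logistic}, let $T(x)=\E[x\wedge(v+(\tau/s)\one)]$ and $s_i=s(x_i-v_i)$. Then
\[
T(x)\le v+(t/s)\one,\qquad T_i'(x_i)=\P[\tau>s_i],\qquad g(x)-g(T(x))\ge\sum_i\E(s_i-\tau)_+ .
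\]
Lemma \ref{lem:change} and \eqref{eq:logistic} give the first claim.

The second claim holds for $k=0$, by \eqref{eq:tilt} with $x=\hx$ and $r=0$. Assume it for $k-1$, and put $e=(u^k-v-(kh/s)\one)_+$. Then $u^k-e\ge u^{k-1}$, so \eqref{eq:tilt} and \eqref{eq:opt} give
\[
s\sum_ie_i\le g(u^k)-g(u^k-e)\le\langle w^k,e\rangle .
\]
Wherever $e_i>0$ we have $d_i^k>h/s$, and hence $w_i^k<s$. Thus $e=0$.

(b) Let $s=\sqrt{t/\chi_i}$ and take $v$ as in (a). By (a) and \eqref{eq:param}, $u_i^K\le v_i+2t/s$. Apply the first claim of (a) to the reflection of $p_{2s}$. It shows that, under $p_{2s}$, the variable $s\max_j(v_j-X_j)$ is stochastically dominated by the maximum of $n$ independent standard exponential variables. That maximum has mean at most $1+\log n\le t$. Since $\frac{d}{dr}\E_{p_r}X_i=\sum_j\mathrm{Cov}_{p_r}(X_i,X_j)$,
\[
u_i^K\le\E_{p_{2s}}X_i+3t/s\le\E X_i+2s\chi_i+3t/s=\E X_i+5\sqrt{\chi_it}.
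\]
The lower envelope is treated by reflection.
\end{proof}

By part (a), two tilted MAP estimates already give a credible band for the models \eqref{eq:pair}. The scheme \eqref{eq:scheme} needs no choice of tilt, and matches the best tilt at each pixel up to the factor $1+\eta$ in $t$.

In part (b), an admissible $\chi_i$ always exists, because the range of tilts shrinks as $\chi_i$ grows. The sum of covariances is the variance of the pixel times its correlation area, so this area takes over the role of $n$. The order of the bound is optimal for bands that contain $\hx$. To see this, let $g(x)=\|x\|^2/2$ on $x_1\le\dots\le x_n$. Then $\hx=0$, and $\chi_i=1$ is admissible because tilting translates the law. Here $X$ is a sorted Gaussian sample, so $X_n$ is close to $\sqrt{2\log n}$.

Both of our constructions use more than convexity. The next result shows that this is unavoidable. A \emph{query} names a proper lower semicontinuous convex function $f$, and returns the minimiser $x$ of $g+f$ together with $g(x)$ and $\partial g(x)$. MAP estimation, proximal steps and \eqref{eq:scheme} are examples.

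\begin{theorem}\label{thm:lower}
Consider a deterministic procedure that accesses $g$ through at most $e^{n/4}$ adaptive queries. Suppose that, for every finite $\frac12$-strongly convex $g$, it returns an interval containing $X_1$ with probability at least $1/2$. If $n$ is large enough, its interval for $g_0(x)=\|x\|^2/2$ has length at least $\sqrt n/10-1$.
\end{theorem}

\begin{proof}
Let $x^1,x^2,\dots$ be the points returned for $g_0$, and put $r=\sqrt n/5$. Define
\[
q(x)=g_0(x)-\tfrac14(x_1+r)^2,\qquad g_1(x)=\max\Bigl\{q(x),\ \max_k\bigl[g_0(x)-\tfrac14\|x-x^k\|^2\bigr]\Bigr\}.
\]
The function $g_1$ is $\frac12$-strongly convex, and has the same value and gradient as $g_0$ at every $x^k$. All queries therefore receive the same answers for $g_1$ as for $g_0$, and the same interval is returned.

Let $Q$ be the Gaussian law with density proportional to $e^{-q}$. Its coordinates are independent, the first is $\mathcal N(r,2)$, and the others are standard. Since $\int e^{-3\|x-z\|^2/2}\,dQ(x)\le2^{-n}$ for every $z$, a ball of radius $\sqrt n/2$ has $Q$-measure at most $e^{3n/8}2^{-n}$. As $5/8<\log2$, the set
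\[
B=\bigl\{x:|x_1-r|\le r/2,\ \min_k\|x-x^k\|>\sqrt n/2\bigr\}
\]
has $Q(B)>1/2$ for large $n$. We have $g_1\ge q$ everywhere, with equality on $B$. So $B$ also has probability above $1/2$ under the posterior with potential $g_1$, and the interval meets $[r/2,3r/2]$. Validity for $g_0$ forces it to meet $[-1,1]$.
\end{proof}

\subsection{Connections with other approaches}

The region \eqref{eq:global} rests on the concentration of the information content, due to Bobkov and Madiman \cite{bobkov} and made sharp by Fradelizi, Madiman and Wang \cite{fmw}. These inequalities concern the total energy. So do the bounds on the posterior error of the MAP estimator in \cite{revisit,darbon}. Theorems \ref{thm:window} and \ref{thm:band} add control over where in the image this energy lies.

The structure tests of Repetti, Pereyra and Wiaux \cite{repetti} decide whether \eqref{eq:global} meets a convex hypothesis. That formulation applies equally to the regions given here. The local credible intervals of Cai, Pereyra and McEwen \cite{cai}, also used in \cite{liaudat}, are sections of \eqref{eq:global} in which the other pixels are held at their MAP values. They retain the threshold $n$. A section of a credible region, unlike a projection, also carries no general guarantee of marginal coverage.

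Dimension-independent control of marginals has been studied for sampling and approximation methods; see Cui, Liu and Tong \cite{cui} and the references there. Their sufficient conditions involve smooth, strongly log-concave densities, with either a bounded condition number and a sparse graph or a block diagonally dominant Hessian. Our results allow nonsmooth priors and hard constraints, do not involve a condition number, and produce regions that are computed by optimisation alone.

Several ingredients of the proofs are borrowed. Cut-off estimates and iterated truncation come from the regularity theory of Caccioppoli and De Giorgi \cite{giusti}, and Lemma \ref{lem:comm} is in the spirit of the weighted estimates of Combes and Thomas \cite{combes}. Comparison of minimisers and telescoping along a chain are standard for submodular functions \cite{topkis,bach}. Each step of \eqref{eq:scheme} is a Nash bargaining solution on a sublevel set of $g$, and the formal limit $\dot u_i\,\partial_ig(u)=1$ is the gradual bargaining path of O'Neill, Samet, Wiener and Winter \cite{oneill}. Bounding the measure of a set by transporting mass into it follows Cordero-Erausquin \cite{cordero}. We are not aware of an earlier link between the bargaining path and posterior probability.

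\section{Illustrations}\label{sec:examples}

We return to the two types of problem studied in \cite{pereyra}. The numbers below are evaluations of the bounds; no simulations were run.

\subsection{Sparse deconvolution}

Take $d=2$, $\lambda=0$ and an $\ell_1$ prior of any strength, with or without a positivity constraint. Let $A=\exp(b^2\Delta/2)$, where $\Delta$ is the five-point Laplacian. This is a discrete Gaussian blur with standard deviation $b$ pixels. Here $\|c\|_R=2b^2e^{2/R}$, and $e^{2/R}\le R/(R-2)$ shows that $R=10b^2+2$ is admissible in Theorem \ref{thm:window}(a). The window thus grows polynomially with $b$, whereas the condition number of $A$ is $e^{4b^2}$ for even $N$.

For $b=2$ the condition number is about $9\times10^6$. A window centred on one pixel has $R=42$ and $m\le17675$, so $\gamma_{0.01}<1.83\times10^4$ for every image size, observation and noise level. On a $4096\times4096$ image the threshold in \eqref{eq:global} is more than $900$ times larger. Since $W_j$ is close to one near the centre of the window, the energy needed to remove a small source there is counted almost in full. On an image no larger than the window there is no gain.

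\subsection{Tomographic reconstruction}

A subsampled Fourier transform is neither local nor injective, and the resulting posterior is generally not totally positive. The point hypothesis tests of \cite{pereyra} can nevertheless be localised.

\begin{corollary}\label{cor:tomo}
Let $g(x)=\|y-Ax\|^2/2\sigma^2+\phi(x)$, where $A$ is any real matrix and $\phi$ is convex, lower semicontinuous and satisfies \eqref{eq:ts}. For $0<\delta<\sigma^2/\|A\|^2$, let
\[
F(x)=\prox_{\delta\phi}\bigl(x+\delta A^\top(y-Ax)/\sigma^2\bigr)
\]
be one proximal gradient step. Then
\[
\P\Bigl[\|X-F(X)\|_\infty\le4\sqrt{\delta\log(4n/\alpha)}\Bigr]\ge1-\alpha .
\]
\end{corollary}

\begin{proof}
We first recall why $\prox_{\delta\phi}$ is nonexpansive for $\|\cdot\|_\infty$. Let $x$ and $z$ be the images of $v$ and $v'$, and put $r=\|v-v'\|_\infty$ and $e=(x-z-r\one)_+$. The subgradient inequalities at $x$ and $z$, combined with \eqref{eq:ts}, give $\langle x-z-v+v',e\rangle\le0$. The left side is at least $\|e\|^2$, so $e=0$. Exchanging $v$ and $v'$ gives $\|x-z\|_\infty\le r$.

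Now introduce an auxiliary variable, as in \cite{geman}:
\[
V=X+\delta A^\top(y-AX)/\sigma^2+\xi,\qquad\xi\sim\mathcal N\bigl(0,\delta(I-\delta A^\top A/\sigma^2)\bigr),
\]
with $\xi$ independent of $X$. Expanding the squares shows that $X$ given $V$ has the potential $\|x-V\|^2/2\delta+\phi(x)$, which satisfies \eqref{eq:ts}. Its tilted minimisers $\prox_{\delta\phi}(V\pm\delta s\one)$ lie within $\delta s$ of $\prox_{\delta\phi}(V)$ in every coordinate.

Put $t=\log(4n/\alpha)$ and $s=\sqrt{t/\delta}$. Theorem \ref{thm:width}(a) and its reflection give $\|X-\prox_{\delta\phi}(V)\|_\infty\le2\sqrt{\delta t}$, except with probability at most $2ne^{-t}$. Also $\|\prox_{\delta\phi}(V)-F(X)\|_\infty\le\|\xi\|_\infty\le\sqrt{2\delta t}$, except with probability at most $2ne^{-t}$. Adding the two bounds completes the proof.
\end{proof}

With an anisotropic total-variation prior, a surrogate image is therefore rejected as soon as one proximal gradient step moves any pixel by more than the stated amount. This threshold depends on $n$ only through $\sqrt{\log n}$. The region is not convex in general, so it provides point tests but does not give marginal intervals by convex optimisation.

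\section{Conclusion}\label{sec:conclusion}

For local restoration models and for totally positive models, convex optimisation gives credible statements about a feature at a cost in precision that is at most logarithmic in the size of the image. The windowed regions require only the primal and dual solutions of the MAP problem. The pixelwise bands require a polylogarithmic number of similar problems, and two suffice for pairwise-difference models. By Theorem \ref{thm:lower}, log-concavity alone would not allow a deterministic method of this kind.

All our guarantees concern posterior probability under the chosen model, and the regions remain conservative by a factor related to the window size or the correlation area. The main open case is that of nonlocal, non-injective operators, for which we have point tests but no marginal intervals. It would also be useful to know the smallest window that a given blur permits, and to treat regularisation parameters estimated from the data.

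\end{document}
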